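# Privacy Near the Compression Ratio: How Much Must Dataset Condensation Leak?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Zhao and Lyu (2022) proposed that condensing $n$ records into $m$ limits the privacy loss of a record to $O(m/n)$ at no cost in utility. Their proof covers linear extractors and assumes a learner that is already private, and their main algorithm was later shown to leak. We determine how much leakage is necessary for every bounded class of test functions on a finite domain, up to polylogarithmic factors in $n$ and a constant factor in the error. Let $h_m$ be the worst-case error of the best selection of $m$ out of $2m$ records. We give an algorithm that exposes $m\,\mathrm{polylog}(n)$ uniformly random records and gives every other record Gaussian differential privacy with parameter $(m/n)\,\mathrm{polylog}(n)$. With probability $0.9$ it returns $m$ points whose matching error exceeds the optimum by $O(h_m)$. No factor depends on the dimension of the data or the size of the class. Conversely, for $n\ge10m$, every algorithm with membership advantage at most $m/n$ has worst-case error $\Omega(h_m)$. For some classes $\Omega(m)$ exposed records are necessary. The main step reduces an arbitrary nonlinear class to barycenter matching with one extractor learned from the exposed records. The results are information-theoretic: we bound no running time, and the logarithmic exponents are large.

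## 1. Introduction

Dataset condensation (DC) replaces a training set of $n$ records by $m\ll n$ synthetic points on which models can be trained cheaply (Wang et al., 2018; Zhao et al., 2021). Dong, Zhao and Lyu (2022) asked whether this compression also provides privacy. They observed that distribution matching with a linear extractor only matches barycenters. From this they deduced that a record not used for initialization changes the law of the trained model by $O(m/n)$, and they argued that the conclusion should extend to nonlinear extractors.

Carlini, Feldman and Nasr (2022) raised three objections. The assumed law of the trained model is the exponential mechanism, which is private on its own. The linear model says nothing about useful extractors. Finally, a uniformly random subset of size $m$ already has membership advantage of order $m/n$, and the experiments did not improve on it.

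These objections leave the underlying question open. A random subset typically has error of order $m^{-1/2}$, while a carefully chosen one can have error close to $1/m$. Careful selection, however, looks at every record. *Can one have the accuracy of the best selection together with the leakage of a random one, whatever the class of models?*

We show that one can, up to a constant factor in accuracy and a polylogarithmic factor in leakage. Let $m(\alpha)$ be the least $m$ such that any $2m$ records can be reduced to $m$ of them with error at most $\alpha$. Let $\mathrm{Adv}^*(\alpha)$ be the least membership advantage of any algorithm that has error $\alpha$, with probability $0.9$, on all datasets of size $n$. For every bounded class on a finite domain,

$$
\frac{\min\{m(240\alpha)-1,\ \lfloor n/10\rfloor\}}{n}\ \le\ \mathrm{Adv}^*(\alpha)\ \le\ \frac{C\,m(\alpha/C)\log^{36}n}{n},
\tag{1}
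$$

where $C$ is an absolute constant. Thus leakage is governed by a compression ratio, but its numerator is the number of *real* records that would be needed for the same accuracy. Packing that accuracy into fewer synthetic points does not reduce it.

We make three contributions.

- **Linearization.** From $2m+1$ random records we learn one bounded extractor of dimension $O(m\log n)$. Its barycenter tolerates Gaussian noise, and what it misses can be estimated from $m\,\mathrm{polylog}(n)$ further random records (Propositions 4.2 and 4.3).
- **A dimension-free private condensation algorithm.** The sampled records are treated as exposed. All others get Gaussian differential privacy with parameter $(m/n)\log^5n$, with no assumption on the learner (Theorem 4.5).
- **Lower bounds.** The ratio $m/n$ is necessary for every class (Theorem 4.6). Without exposed records, the dimension-free guarantee is impossible (Proposition 5.1).

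## 2. Background and Related Work

### 2.1. Dataset Condensation

Let $\mathcal X$ be the domain of records, labels included, and let $\mathcal F$ be a class of real functions on $\mathcal X$. For a dataset $\mathcal T=(x_1,\dots,x_n)$ write $\mathcal Tf=\frac1n\sum_if(x_i)$. The *matching error* of a synthetic set $\mathcal S$, and its optimum at size $k$, are

$$
d(\mathcal S,\mathcal T)=\sup_{f\in\mathcal F}|\mathcal Sf-\mathcal Tf|,\qquad
\mathrm{OPT}_k(\mathcal T)=\min_{\mathcal S\in\mathcal X^k}d(\mathcal S,\mathcal T).
$$

Three choices of $\mathcal F$ are common.

- The unit ball of the kernel space of a random extractor. Then $d^2$ is the distribution matching (DM) loss of Zhao and Bilen (2023).
- The functions $\langle v,\nabla_\theta\ell(\theta,\cdot)\rangle$ with $|v|\le1$. This is a uniform form of gradient matching.
- The losses $\ell(\theta,\cdot)$ of all models under consideration. Then a minimizer of the loss on $\mathcal S$ has excess loss at most $2d(\mathcal S,\mathcal T)$ on $\mathcal T$.

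Our benchmark is the *halving error* of a set $\mathcal U\subseteq\mathcal X$:

$$
h_m(\mathcal U)=\max_{\mathcal D\in\mathcal U^{2m}}\ \min_{\mathcal S\subset\mathcal D,\ |\mathcal S|=m}d(\mathcal S,\mathcal D).
$$

Let $e_m(\mathcal U)$ be the same quantity with a supremum over datasets $\mathcal D$ of all sizes at least $m$. This is the best guarantee that a non-private $m$-point coreset can give on $\mathcal U$. It bounds both $h_m(\mathcal U)$ and $\mathrm{OPT}_m(\mathcal T)$ for $\mathcal T\in\mathcal U^n$, $n\ge m$.

### 2.2. Membership Privacy

Two datasets are neighbors if they differ in one record. The *membership advantage* of an algorithm is the largest total variation distance between its output laws on neighbors. An algorithm is *$\varepsilon$-Gaussian differentially private* ($\varepsilon$-GDP) if neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\varepsilon,1)$ (J. Dong et al., 2022). This implies KL divergence at most $\varepsilon^2/2$, advantage at most $\varepsilon$, and $(\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\delta)},\delta)$-differential privacy (DP) for every $\delta\in(0,1)$.

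**Private condensation.** Noise can be added to feature means or gradients to make synthetic data private (Harder et al., 2021; D. Chen et al., 2022). Attacks on noiseless methods continue to appear (H. Chen et al., 2026). For kernels, Balog et al. (2018) privately reweight a set of public points. These works do not compare their error with the best possible for a general class.

**Privacy and discrepancy.** Muthukrishnan and Nikolov (2012) bounded private error from below by hereditary discrepancy, losing a logarithm; see also Nikolov, Tang and Ullman (2026). Nikolov, Talwar and Zhang (2013) and Nikolov (2015) gave mechanisms that are optimal for each class up to factors that include powers of $\log|\mathcal X|$ and, for uniform error, of $\log|\mathcal F|$. These are the closest results to ours. They protect every record, which ours does not. In condensation, however, $\log|\mathcal X|$ grows with the number of pixels and $\log|\mathcal F|$ with the number of network weights. Our bounds contain neither.

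**Public data.** For a binary class with VC dimension $v$ and dual VC dimension $p$, Bassily et al. (2020) use about $v/\alpha$ public and $\sqrt p\,v^{3/2}/(\varepsilon\alpha^2)$ private samples. Ullah et al. (2024) show that for worst-case Euclidean mean estimation it is optimal either to discard the private data or to treat all data as private. These bounds are worst-case over families of problems. To our knowledge, no earlier result matches the coreset error of each individual class without a dimension factor.

## 3. Problem Statement

A curator holds $\mathcal T\in\mathcal X^n$ and publishes a summary from which others train models. An algorithm is *$\alpha$-accurate on $\mathcal U$* if, for every $\mathcal T\in\mathcal U^n$, it outputs numbers $\widehat{\mathcal T}f$ such that $\sup_f|\widehat{\mathcal T}f-\mathcal Tf|\le\alpha$ with probability at least $0.9$. A synthetic set of any size is such an output.

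**Adversary Goal.** The adversary wants to decide which of two neighboring datasets was used.

**Adversary Knowledge.** The adversary chooses both datasets, knows the algorithm and sees its whole output.

**Adversary Capacity.** The adversary has unlimited computation.

We model real-data initialization as follows. An algorithm is *$(s,\varepsilon)$-seeded* if it draws $s$ indices independently and uniformly from $[n]$ and, given these indices, is $\varepsilon$-GDP with respect to every record that was not drawn. The drawn records are the *seeds*, and they receive no protection. A given record is a seed with probability at most $s/n$, so

$$
\text{membership advantage}\ \le\ s/n+\varepsilon .
\tag{2}
$$

## 4. Theoretical Analysis

**Overview.** Section 4.1 fixes notation. Section 4.2 reduces a general class to barycenter matching. Section 4.3 derives the privacy bound and its converse. The proofs are in the appendices.

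### 4.1. Assumptions & Notations

**Assumption 4.1.** The domain $\mathcal X$ is finite, the class $\mathcal F$ is bounded, $n\ge2$ and $1\le m\le n$.

Finiteness is used only for compactness and measurability. No estimate involves $|\mathcal X|$ or the bound on $\mathcal F$.

We write $\log$ for the base-2 logarithm, $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector and $C$ for absolute constants. Put $L=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant. For a dataset $\mathcal T$, let $\mathcal U_{\mathcal T}$ be its set of records and put

$$
h=h_m(\mathcal U_{\mathcal T}),\qquad b=2mh .
$$

The algorithm does not need to know $h$.

Let $x_\circ$ be the first seed. We replace each $f$ by $f-f(x_\circ)$, and then $\mathcal F$ by its closed symmetric convex hull. Neither step changes $d$, and estimates for the original functions are recovered by adding $f(x_\circ)$. Any $j\le2m$ records $z_1,\dots,z_j$ of $\mathcal T$ can be padded to a list of $2m$ with copies of $x_\circ$. Halving that list gives signs $\sigma_i$ with

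$$
\sup_{f\in\mathcal F}\Big|\sum_{i\le j}\sigma_if(z_i)\Big|\le b .
\tag{3}
$$

Let $E=\operatorname{span}\mathcal F$. The *Gaussian width* of a linear map $V$ from $E$ to a Euclidean space is

$$
w(V)=\mathbb E\sup_{f\in\mathcal F}\langle g,Vf\rangle .
$$

### 4.2. Reduction to Barycenter Matching

An *extractor* is a map $a:\mathcal X\to\mathbb R^r$ with $|a(x)|\le1$ for all $x$. A *read-out* is a linear map $c:E\to\mathbb R^r$. They split each test function as

$$
f(x)=\langle cf,a(x)\rangle+r_f(x).
$$

The mean of the first term depends only on the barycenter $\mathcal Ta$, and $w(c)$ measures the effect of adding noise to it. The residual $r_f$ will be estimated by sampling.

**Proposition 4.2 (Linearization).** *There is a randomized procedure that takes $x_\circ$ and $2m$ independent uniform records of $\mathcal T$, and always returns an extractor $a$ and a read-out $c$ of dimension at most $2mL$. With probability at least $0.96$:*

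1. *$w(c)\le L^5b$.*
2. *For $m$ fresh uniform records $Z_1,\dots,Z_m$, the inequality $\mathbb E_g\sup_f\sum_jg_jr_f(Z_j)\le L^{17}b$ holds with probability at least $1/2$.*

Property 2 says that a random sample is almost as good for the residuals as an optimal coreset is for $\mathcal F$. The next result removes the logarithmic loss in accuracy by enlarging the sample.

**Proposition 4.3 (Sampling the residual).** *Suppose $(a,c)$ has properties 1 and 2. Let $y_1,\dots,y_N$ be fresh uniform records, with $N\ge m$. Then*

$$
\sup_f\Big|\frac1N\sum_jr_f(y_j)-\mathcal Tr_f\Big|\le72h+\xi,
\qquad\text{where }\xi\ge0,\quad\mathbb E\xi\le CL^{18}h\sqrt{m/N}.
$$

The proofs are in Appendices A and B.

**Remark 4.4 (Where the difficulty lies).** For a *known* list of records, a theorem of Dadush et al. (2018) turns (3) into a Euclidean factorization. That factorization depends on the whole list and assigns no features to a new record, so it cannot be applied to private data. We extend it out of sample in rounds. The residual always consists of a part of small width and a part of low rank. Each round halves the rank and increases the width essentially additively. A logarithmic multiplicative loss per round would make the final bound useless.

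### 4.3. Privacy Bound and Its Converse

**Algorithm 1.** The parameters are $m$, $s\ge4m$, $\varepsilon>0$ and an output size $k$.

1. Draw $s$ seeds $x_\circ,z_1,\dots,z_{2m},y_1,\dots,y_N$, where $N=s-2m-1$.
2. Compute $(a,c)$ from $x_\circ,z_1,\dots,z_{2m}$ by Proposition 4.2.
3. Compute the noisy barycenter $\tilde a=\mathcal Ta+\frac{2}{\varepsilon n}g$.
4. Set $\widehat{\mathcal T}f=\langle cf,\tilde a\rangle+\frac1N\sum_jr_f(y_j)$.
5. Return $\mathcal S\in\mathcal X^k$ minimizing $\sup_f|\mathcal Sf-\widehat{\mathcal T}f|$.

**Theorem 4.5 (Private condensation).** *Under Assumption 4.1, Algorithm 1 is $(s,\varepsilon)$-seeded, even if $\widehat{\mathcal T}$ is published. For every $\mathcal T$, with probability at least $0.9$,*

$$
\sup_f|\widehat{\mathcal T}f-\mathcal Tf|\le\alpha
\qquad\text{and}\qquad
d(\mathcal S,\mathcal T)\le\mathrm{OPT}_k(\mathcal T)+2\alpha,
$$

*where*

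$$
\alpha=C\,h_m(\mathcal U_{\mathcal T})\Big(1+\sqrt{\frac ms}\,\log^{18}n+\frac{m}{\varepsilon n}\log^5n\Big).
$$

*In particular, $s=4m\lceil\log^{36}n\rceil$, $\varepsilon=(m/n)\log^5n$ and $k=m$ give*

$$
d(\mathcal S,\mathcal T)\le\mathrm{OPT}_m(\mathcal T)+C\,h_m(\mathcal U_{\mathcal T})\le(C+1)\,e_m(\mathcal U_{\mathcal T}).
$$

The bound involves only the records present in $\mathcal T$. The converse holds even for an algorithm that is told this set of records in advance.

**Theorem 4.6 (Necessary leakage).** *Under Assumption 4.1, let $\mathcal U\subseteq\mathcal X$ and $n\ge10m$. If an algorithm on $\mathcal U^n$ is $\alpha$-accurate and has membership advantage at most $m/n$, then $\alpha\ge h_m(\mathcal U)/240$.*

The proofs are in Appendices C and D.

**Corollary 4.7.** *Under Assumption 4.1, let $\mathcal U\subseteq\mathcal X$ and $\alpha>0$, and put $m(\alpha)=\min\{m\ge1:h_m(\mathcal U)\le\alpha\}$. The infimum $\mathrm{Adv}^*(\alpha)$ of the advantage over algorithms that are $\alpha$-accurate on $\mathcal U$ satisfies (1).*

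The upper bound follows from Theorem 4.5 and (2), and is trivial if $m(\alpha/C)>n$. The lower bound follows from Theorem 4.6, since $h_m(\mathcal U)>240\alpha$ for every $m<m(240\alpha)$.

**Connection to the original claim.** Train any model on $\mathcal S$, fix the seed indices, and replace one record that is not a seed. By post-processing, the two laws of the trained parameters have KL divergence at most $\frac12(m/n)^2\log^{10}n$. This is a statement of the kind sought in Proposition 4.10 of Dong, Zhao and Lyu (2022), which also excludes the initialization records. It holds for nonlinear classes and arbitrary learners, and it comes with an accuracy guarantee.

## 5. Comparison with Different Baselines

The comparisons in this section are mathematical. We report no experiments.

**Random subsets.** Take the linear extractor, with records in the unit ball of an unknown $j$-dimensional subspace of $\mathbb R^D$. Any vectors of length at most $2$ in that subspace have a signed sum of length $O(\sqrt j)$, so $h_m=O(\sqrt j/m)$. A random subset of size $s$ can have error of order $s^{-1/2}$. For fixed $j$, Algorithm 1 thus nearly squares the error of this baseline at the same advantage, for every $D$.

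**Non-private DM.** For a kernel class, $d$ comes from a Hilbert norm. Split $2jm$ records into $j$ groups, halve each group optimally, and keep a random half from each. The $j$ errors are independent and centered, so $h_{jm}\le h_m/\sqrt j$. If $m\lceil\log n\rceil\le n$, Algorithm 1 with this parameter and output size $m$ therefore achieves

$$
d(\mathcal S,\mathcal T)\le\mathrm{OPT}_m(\mathcal T)+O\big(h_m(\mathcal U_{\mathcal T})/\sqrt{\log n}\big).
$$

The cost of privacy is then of lower order than the coreset error.

**Public samples.** Suppose the records are i.i.d. and the first $s\le n$ are public. Draw $s$ indices as in Algorithm 1 and rename the distinct ones $1,2,\dots$ in order of appearance. By exchangeability, the joint law of the seeds and the unordered dataset is unchanged. The accuracy bound therefore still holds, and *every* private record is $\varepsilon$-GDP.

**Random initialization.** Dong, Zhao and Lyu recommend initializing with noise. The following standard packing argument shows that a dimension-free GDP guarantee needs real records. Ullah et al. (2024) prove a related bound for approximate DP.

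**Proposition 5.1.** *Let $s\ge0$, $n\ge2s+2$ and $\varepsilon<\infty$. Let $\mathcal X=[D]$, and let $\mathcal F$ be the Euclidean unit ball of $\mathbb R^D$. Then $h_m(\mathcal X)\le(2m)^{-1/2}$. If $D$ is large enough, every $\alpha$-accurate $(s,\varepsilon)$-seeded algorithm has $\alpha\ge1/(8\sqrt{s+1})$.*

So error $O(h_m)$ can require $\Omega(m)$ seeds, whatever the value of $\varepsilon$. The proof is in Appendix E.

## 6. Discussion and Conclusion

Two intuitions behind "privacy for free" hold in a corrected form. Condensation for a nonlinear class does reduce to matching a barycenter, once the extractor is learned from real records and a sampled correction is added. The necessary leakage is, up to logarithms, a compression ratio, provided that size is counted in real records of equal accuracy.

The results do not certify existing noiseless methods. The seeds are unprotected, so the algorithm is DP with negligible $\delta$ for all private records only when the seeds are public. The exponents make the bounds asymptotic, and we have not optimized them. Finding the correct exponents and an efficient implementation remains open.

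## A. Proof of Proposition 4.2

In Appendices A and B the constants $C$ and $O(\cdot)$ do not depend on $C_0$. We use symmetrization, the contraction principle and the Sudakov inequalities in their standard forms (Ledoux and Talagrand, 1991). Set

$$
\eta=L^{-1},\qquad q=L^{-3},\qquad\lambda=L^6,\qquad\zeta=L^{-15}.
$$

### A.1. Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The width $w$ is a norm, and $w(MV)\le\|M\|\,w(V)$ by Jensen's inequality. Define

$$
w_k(V)=\min\{w(V-K):\operatorname{rank}K\le k\}.
$$

Then $w_k(MV)\le\|M\|\,w_k(V)$ and $w_{i+j}(V+V')\le w_i(V)+w_j(V')$.

If $U_1^\top U_1\preceq\kappa^2(U_2^\top U_2+\lambda I)$, then $U_1=\kappa(M_1U_2+\sqrt\lambda M_2)$ with $\|M_1\|,\|M_2\|\le1$. Hence, for every linear map $\Theta$ on $E$,

$$
w_{i+j}(U_1\Theta)\le\kappa\big(w_i(U_2\Theta)+\sqrt\lambda\,w_j(\Theta)\big).
\tag{4}
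$$

**Fact A.1** (Dadush et al., 2018). *Let $v_1,\dots,v_p$ lie in a normed space $Y$, and suppose every subfamily has a signed sum of norm at most $b$. Then $v_i=Su_i$ for some $u_i\in\mathbb R^p$ with $|u_i|\le1$ and some linear $S:\mathbb R^p\to Y$ with $\mathbb E\|Sg\|_Y\le C(1+\log p)^{5/2}b$.*

**Fact A.2** (matrix Bernstein; Tropp, 2012). *Let $v_1,\dots,v_p$ satisfy $\sum_iv_iv_i^\top\preceq I$ and $|v_i|^2\le\beta$. Let $J$ contain each index independently with probability $q$. For $0<t\le1$,*

$$
\Pr\Big[\Big\|\sum_i(\mathbf 1_{i\in J}/q-1)v_iv_i^\top\Big\|>t\Big]\le2p\,e^{-qt^2/(3\beta)} .
$$

### A.2. A lifting lemma

The next lemma removes the low-rank part of $V$ by an operator on $E$, whose effect is therefore defined on all records. Part (c) controls this operator in *every* Euclidean representation of the class, including representations that the algorithm cannot see. The proof maximizes a determinant, as in Kiefer and Wolfowitz (1960) and Lewis (1979).

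**Lemma A.3.** *For every linear $V:E\to\mathbb R^p$ and every integer $k\ge1$, there is a linear $Q:E\to E$ such that:*

*(a) $\operatorname{rank}Q\le4k/\eta^2$;*

*(b) $w(V(I-Q))\le(1+\eta)^2w_k(V)$;*

*(c) $w_{\lfloor k/2\rfloor}(\Theta Q)\le8\eta^{-2}w(\Theta)$ for every linear map $\Theta$ from $E$ to a Euclidean space.*

*Proof.* Let $\mathcal G$ be the set of maps $\Gamma:\mathbb R^p\to E$ of the form $\Gamma v=\mathbb E[\langle g,v\rangle f_g]$, where $g\mapsto f_g\in\mathcal F$ is measurable. This set is convex and invariant under $\Gamma\mapsto\Gamma O$ for orthogonal $O$. It is compact, because the selections $f_g$ form a weakly compact subset of $L^2$.

For $V':E\to\mathbb R^p$ we have $\operatorname{tr}(V'\Gamma)=\mathbb E\langle g,V'f_g\rangle$. Therefore

$$
w(V')=\max_{\Gamma\in\mathcal G}\operatorname{tr}(V'\Gamma),
\qquad
\|\Theta\Gamma\|_*\le w(\Theta)\quad\text{for all }\Theta\text{ and all }\Gamma\in\mathcal G.
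\tag{5}
$$

The second statement follows from the first by taking $V'=M\Theta$ with $\|M\|\le1$.

Fix $\tau>0$. Choose $\Gamma\in\mathcal G$ to maximize $|\det(\tau I+Y)|$, where $Y=V\Gamma$. This determinant is at most $\prod_i(\tau+y_i)$, where $y_1\ge y_2\ge\cdots$ are the singular values of $Y$. By polar decomposition and orthogonal invariance, we may therefore take $Y$ symmetric and positive semidefinite. Put

$$
D=\tau(\tau I+Y)^{-1},\qquad\delta=\sum_i\frac{y_i}{\tau+y_i}.
$$

First-order optimality gives $\operatorname{tr}(DV\Gamma')\le\operatorname{tr}(DY)$ for all $\Gamma'\in\mathcal G$. If $\operatorname{rank}K\le k$, then $\sum_{i>k}y_i\le\|(V-K)\Gamma\|_*\le w(V-K)$. With (5), these give

$$
w(DV)=\operatorname{tr}(DY)=\tau\delta\le\tau k+w_k(V).
\tag{6}
$$

Let $P$ be the spectral projection of $Y$ for the eigenvalues at least $\eta\tau$. Set $Q=\Gamma Y^+PV$, where $Y^+$ is the pseudoinverse. Then

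$$
\operatorname{rank}Q\le\operatorname{rank}P\le\delta(1+\eta)/\eta .
$$

Since $VQ=PV$ and $\|(I-P)D^{-1}\|\le1+\eta$,

$$
w(V(I-Q))=w\big((I-P)D^{-1}\,DV\big)\le(1+\eta)\tau\delta .
$$

Finally, write $\Theta Q=(\Theta\Gamma)(Y^+PD^{-1})(DV)$. The middle factor has norm at most $(1+\eta)/(\eta\tau)$. By (5), deleting the top $\lfloor k/2\rfloor$ singular values of $\Theta\Gamma$ leaves norm at most $2w(\Theta)/k$. Hence

$$
w_{\lfloor k/2\rfloor}(\Theta Q)\le\frac{2(1+\eta)\delta}{\eta k}\,w(\Theta).
$$

If $w_k(V)>0$, take $\tau=\eta w_k(V)/k$. Then (6) gives $\delta\le k(1+\eta)/\eta$ and $\tau\delta\le(1+\eta)w_k(V)$, which prove (a)–(c).

If $w_k(V)=0$, then $\delta\le k$ for every $\tau$, which gives (a) and (c). The range of $P$ lies in the range of $V$. If it is a proper subspace, then $w((I-P)V)$ is at least $\sqrt{2/\pi}$ times the inradius of $V\mathcal F$ in its span. For small $\tau$ this contradicts $w((I-P)V)\le2\tau k$. So $(I-P)V=0$ for small $\tau$, which gives (b). ∎

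### A.3. The procedure

Call $z_1,\dots,z_{2m}$ the *pool*. A *batch* is a subset of $[2m]$ containing each index independently with probability $q$. Batches are independent of each other and of the pool.

For a region $\mathcal A\subseteq\mathcal X$ write $A=\{i:z_i\in\mathcal A\}$, and similarly for $\mathcal A'$. For an index set $J$ let $R_Jf=(f(z_i))_{i\in J}$.

A *state* consists of a region $\mathcal A$, a subspace $W\subseteq E$, a linear map $\Pi:E\to W$, an integer $k$, and maps $a,c$ such that

$$
(\Pi f)(x)=\langle cf,a(x)\rangle\quad\text{and}\quad|a(x)|\le1\qquad\text{for }x\in\mathcal A.
$$

A **round** draws three fresh batches $J_1,J_2,J_3$ and updates the state in four steps.

1. *Lift.* Apply Lemma A.3 to $\widehat V=q^{-1/2}R_{A\cap J_1}(I-\Pi)$ and $k$. Put $W'=W+\operatorname{range}Q$.

2. *Set aside records of high leverage.* Put
$$
\mathcal A'=\Big\{x\in\mathcal A:\ \varphi(x)^2\le\zeta\sum_{i\in A\cap J_2}\varphi(z_i)^2\ \text{ for all }\varphi\in W'\Big\}.
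$$

3. *Regress.* Let $A''=A'\cup(A\cap J_2)$. Put $\omega_i=1$ on $A\cap J_2$ and $\omega_i=\mathbf 1_{i\in J_3}/q$ on $A'\setminus J_2$. Let $\Lambda$ be the linear least-squares map, defined by a pseudoinverse, that sends $(t_i)_{\omega_i>0}$ to a minimizer $\varphi\in W'$ of $\sum_i\omega_i(t_i-\varphi(z_i))^2$. Put $\Pi'f=\Lambda\big((f(z_i))_{\omega_i>0}\big)$.

4. *Factor.* Consider all representations $f(z_i)=\langle c_0f,u_i'\rangle$ on the indices with $\omega_i>0$, where $c_0$ is linear and each $u_i'$ lies in the unit ball of $\mathbb R^{2m}$. Choose one that minimizes $w(c_0)$. Apply $\Lambda$ to each coordinate of $(u_i')$ to obtain $a_0:\mathcal X\to\mathbb R^{2m}$. By linearity, $(\Pi'f)(x)=\langle c_0f,a_0(x)\rangle$.

The new state has region $\{x\in\mathcal A':|a_0(x)|\le L\}$. Its other components are $W'$, $\Pi'$, $k'=\lfloor k/2\rfloor$, $a'=a_0/L$ and $c'=Lc_0$.

A **phase** takes a region and a number $\nu\ge L^{25}$. It starts with $W,\Pi,a,c$ all zero and $k=\lfloor\nu/L^{25}\rfloor$, and runs rounds until $k=0$. Its final region is then *settled*. Summing widths while halving a dimension is in the spirit of Milman and Pisier (1987).

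The **procedure** runs phases with $\nu=2m,m,m/2,\dots$ for as long as $\nu\ge L^{25}$. Each phase starts from the part of $\mathcal X$ that is not yet settled. The output $c$ is the concatenation of the final read-outs of the phases. On the region settled by a phase, $a$ equals that phase's extractor in the corresponding block and is zero in the other blocks. On the unsettled remainder, $a=0$.

There are at most $L$ phases of at most $L$ rounds each. The output always has $|a(x)|\le1$ and dimension at most $2mL$. The procedure reads $z_i$ only if $i$ belongs to some batch.

### A.4. Analysis of one round

Fix the pool. Apply Fact A.1 to the evaluation functionals at $z_1,\dots,z_{2m}$, with the norm $\sup_{f\in\mathcal F}|\cdot|$ and the bound (3). This gives

$$
f(z_i)=\langle\Theta f,u_i\rangle,\qquad|u_i|\le1,\qquad w(\Theta)\le B:=L^{5/2}b .
\tag{7}
$$

The procedure does not know this representation. Define the *potential* of a state by $\Phi=w_k(R_A(I-\Pi))$.

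**Lemma A.4.** *Suppose a round of a phase with parameter $\nu$ starts with $|A|\le\nu$ and $w(c)\le LB$. With conditional probability $1-O(L^{-3})$, it removes at most $\nu/(2L)$ indices from $A$, and the new state satisfies*

$$
w(c')\le LB,\qquad\Phi'\le(1+\eta)^5\Phi+CL^6B .
$$

*Proof.* We follow the four steps.

*Step 1.* Let $V=R_A(I-\Pi)$. Then $V=U\widetilde\Theta$, where $U$ has rows $(u_i,a(z_i))$ for $i\in A$, and $\widetilde\Theta f=(\Theta f,-cf)$. The rows have squared norm at most $2$, and $w(\widetilde\Theta)\le2LB$. Also $\widehat V=\widehat U\widetilde\Theta$, where $\widehat U$ consists of the rows in $J_1$ multiplied by $q^{-1/2}$.

Apply Fact A.2 to the rows multiplied by $(U^\top U+\lambda I)^{-1/2}$, with $\beta=2/\lambda$ and $t=\eta$. Except with probability $4me^{-L/6}\le L^{-3}$,

$$
(1-\eta)(U^\top U+\lambda I)\preceq\widehat U^\top\widehat U+\lambda I\preceq(1+\eta)(U^\top U+\lambda I).
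$$

So (4) applies in both directions with $\kappa=1+\eta$:

$$
w_k(\widehat V)\le(1+\eta)\big(\Phi+L^3w(\widetilde\Theta)\big),
$$

$$
w_{k'}(V(I-Q))\le(1+\eta)\Big(w(\widehat V(I-Q))+L^3w_{k'}(\widetilde\Theta(I-Q))\Big).
$$

Lemma A.3(c) gives $w_{k'}(\widetilde\Theta(I-Q))\le(1+8L^2)w(\widetilde\Theta)$. Together with Lemma A.3(b), this yields

$$
w_{k'}(V(I-Q))\le(1+\eta)^4\Phi+CL^6B .
\tag{8}
$$

*Step 2.* We use the leave-one-out argument of Cohen et al. (2015). For $i\in J\subseteq A$ define

$$
\ell_i(J)=\sup_{\varphi\in W'}\frac{\varphi(z_i)^2}{\sum_{j\in J}\varphi(z_j)^2},\qquad\text{with }0/0=0.
$$

These are the diagonal entries of a projection, so $\sum_{i\in J}\ell_i(J)\le\dim W'$.

Take $J=A\cap J_2$. If $i\in A\setminus A'$, then $\ell_i(J\cup\{i\})>\zeta/2$. The latter event is independent of whether $i\in J$. Hence

$$
q\,\mathbb E|A\setminus A'|\le\mathbb E\,\#\{i\in J:\ell_i(J)>\zeta/2\}\le2\dim W'/\zeta .
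$$

Summing Lemma A.3(a) over the rounds of the phase gives $\dim W'\le8\nu L^{-23}$. Thus $\mathbb E|A\setminus A'|\le16\nu L^{-5}$. By Markov's inequality, $|A\setminus A'|\le\nu/(4L)$ except with probability $64L^{-4}$.

*Step 3.* Condition on $J_1$ and $J_2$. Let $P$ be the orthogonal projection of $\mathbb R^{A''}$ onto $R_{A''}W'$, and let $\Delta=\operatorname{diag}(\omega_i-1)$. The entries of $\Delta$ are independent, centered, bounded by $1/q$ and supported on $A'\setminus J_2$. On that set $P_{ii}\le\zeta$, by the definition of $\mathcal A'$.

Fact A.2 gives $\|P\Delta P\|\le1/2$ except with probability $L^{-3}$. On this event put $G=(I+P\Delta P)^{-1}$, so that $\|G\|\le2$.

The fitted vector $\hat t$ of $t\in\mathbb R^{A''}$ lies in the range of $P$ and satisfies $P(I+\Delta)(t-\hat t)=0$. Solving gives $\hat t=Pt+GP\Delta(I-P)t$. Therefore

$$
R_{A''}(I-\Pi')=(I-GP\Delta)(I-P)R_{A''}.
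\tag{9}
$$

The map $I-(I-\Pi)(I-Q)$ has range in $W'$. So $(I-P)R_{A''}=(I-P)R_{A''}(I-\Pi)(I-Q)$, which is a contraction applied to $V(I-Q)$. We can therefore write

$$
(I-P)R_{A''}=V_0+K,\qquad\operatorname{rank}K\le k',\qquad w(V_0)\le w_{k'}(V(I-Q)),
$$

with $V_0$ independent of $J_3$. Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages give

$$
\begin{aligned}
\mathbb E\,w(P\Delta V_0)
&=\mathbb E\sup_f\sum_{i\in A'\setminus J_2}\Delta_{ii}(Pg)_i(V_0f)_i\\
&\le\frac2q\;\mathbb E\max_{i\in A'\setminus J_2}|(Pg)_i|\cdot\sqrt{\pi/2}\;w(V_0)\\
&\le\frac2q\sqrt{\pi\zeta\ln(4m)}\;w(V_0)\ \le\ L^{-4}w(V_0).
\end{aligned}
$$

So $2w(P\Delta V_0)\le\eta\,w(V_0)$ except with probability $2L^{-3}$. The new index set is contained in $A''$, and $(I-GP\Delta)K$ has rank at most $k'$. By (9),

$$
\Phi'\le w\big((I-GP\Delta)V_0\big)\le(1+\eta)w(V_0).
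$$

Combining this with (8) gives the bound on $\Phi'$.

*Step 4.* The representation (7) is a candidate in the minimization. Hence $w(c_0)\le B$ and $w(c')\le LB$.

The bound $\|P\Delta P\|\le1/2$ gives the first inequality below. The second holds because least squares contracts the weighted norm.

$$
\sum_{i\in A''}|a_0(z_i)|^2\le2\sum_i\omega_i|a_0(z_i)|^2\le2\sum_i\omega_i|u_i'|^2\le2\sum_i\omega_i .
$$

The sum $\sum_i\omega_i$ has mean at most $\nu$ and variance at most $\nu/q$. It is therefore at most $2\nu$, except with probability $1/(q\nu)\le L^{-22}$. In that case at most $4\nu/L^2\le\nu/(4L)$ indices of $A'$ have $|a_0(z_i)|>L$. ∎

### A.5. Completing the proof

Suppose a phase starts with $|A|\le\nu$. The matrix with rows $u_i$, $i\in A$, has squared Frobenius norm at most $\nu$. Its $(k+1)$-st singular value is thus at most $\sqrt{\nu/(k+1)}\le L^{12.5}$. So the initial potential is at most $L^{12.5}B$.

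If all rounds of the phase succeed, its final state has $k=0$ and

$$
w(R_A(I-\Pi))\le e^5(L^{12.5}B+CL^7B)\le CL^{12.5}B .
$$

At most $\nu/2$ indices remain unsettled, which is the hypothesis for the next phase. After the last phase fewer than $L^{25}$ indices remain. There $r_f=f$, and (7) bounds the width by $L^{12.5}B$.

A union bound over at most $L^2$ rounds shows that, for every pool, with probability $1-O(1/L)$,

$$
w(c)\le L^2B\le L^5b,\qquad
\mathbb E_g\sup_f\sum_{i\le2m}g_ir_f(z_i)\le CL^{13.5}B\le L^{17}b .
\tag{10}
$$

Now let the pool be random. An index lies in some batch with probability at most $3L^2q=3/L$. So at least $m$ indices lie in no batch, except with probability $6/L$.

Condition on the batches and the records in them. This determines $(a,c)$, and the unread records are still independent and uniform. Restricting to $m$ of them can only decrease the width in (10). Hence, if at least $m$ records are unread and $(a,c)$ fails property 2, then (10) fails with conditional probability at least $1/2$.

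It follows that properties 1 and 2 hold with probability $1-O(1/L)$. This is at least $0.96$ when $C_0$ is large. ∎

## B. Proof of Proposition 4.3

If $h=0$, then $c=0$ and every residual vanishes on $\mathcal T$. Assume $h>0$. Put $\Omega=L^{17}b$ and $\mathcal R=\{r_f:f\in\mathcal F\}$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to the uniform measure on $\mathcal T$.

By (3), $\|f\|_\infty\le b$ for $f\in\mathcal F$. Also $|cf|\le2w(c)$. Hence $\|r_f\|_\infty\le\Omega$.

**Uniform covers.** Points are *$\gamma$-shattered* if there are thresholds at these points such that the class realizes every sign pattern with margin $\gamma$.

**Fact B.1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Suppose a class on at most $n$ points takes values in $[-b,b]$ and $(t/4)$-shatters no more than $D$ points, where $t\le4b$. Then it is covered by $\exp(CD\log^2(8nb/t))$ uniform balls of radius $t$.*

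If $j$ records are $\gamma$-shattered by $\mathcal F$, then every signed sum in (3) is at least $\gamma j$. For $\gamma>h$ this excludes $j=2m$, hence all $j\ge2m$, and gives $j\le b/\gamma$. So for $t\ge9h$, the class $\mathcal F$ has a uniform $(t/2)$-cover of log-size at most $CL^2b/t$.

For the linear part we combine two covers. Sudakov's inequality covers $c\mathcal F$ by $\exp(Cw(c)^2/\rho^2)$ Euclidean balls of radius $\rho$. The seminorm $v\mapsto\max_{x\in\mathcal T}|\langle v,a(x)\rangle|$ has Gaussian mean at most $\sqrt{2\ln(2n)}$. By the dual Sudakov inequality, each Euclidean ball is covered by $\exp(CL\rho^2/t^2)$ balls of radius $t/2$ in this seminorm.

Take $\rho^2=tL^5b$ and multiply the covers. This shows that

$$
\text{for }t\ge9h,\ \ \mathcal R\text{ is covered by at most }2^{\Omega/t}\text{ uniform balls of radius }t .
\tag{11}
$$

**Refining the covers.** Let $H$ range over $1,2,4,\dots,H^*$, where $9h\le\Omega/H^*<18h$. By (11), we can partition $\mathcal R$ into at most $2^H$ cells of uniform diameter at most $2\Omega/H$. For $H=1$ we use a single cell. Put $\rho_H=K\Omega/\sqrt{mH}$, with $K$ a large absolute constant.

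We claim that no cell contains $2^H$ functions at pairwise $\|\cdot\|_2$-distance at least $\rho_H$. Suppose one does, and let $e$ be the difference of two of these functions. Since $e^2\le4\Omega^2/H^2$, the Chernoff bound gives

$$
\Pr\Big[\sum_{j\le m}e(Z_j)^2<m\rho_H^2/2\Big]\le e^{-K^2H/32}.
$$

The union bound over fewer than $4^H$ pairs is below $1/2$. By property 2, there is then a sample $Z$ on which all pairs remain separated and $\mathcal R$ has width at most $\Omega$. Sudakov's inequality on that sample gives

$$
\Omega\ge C^{-1}\rho_H\sqrt{mH}=C^{-1}K\Omega,
$$

which is false for large $K$. This proves the claim.

A maximal separated set therefore splits each cell into fewer than $2^H$ parts of $\|\cdot\|_2$-diameter at most $2\rho_H$. Choose a representative in each part, and let $\pi_Hr$ be the representative of the part containing $r$. For $H=1$ there is a single part, and we choose $\pi_1r=0$.

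**Chaining.** For $H\ge2$, the link $\pi_Hr-\pi_{H/2}r$ takes at most $8^H$ values. Each value has uniform norm at most $6\Omega/H$ and $\|\cdot\|_2$-norm at most $5\rho_H$. By Bernstein's inequality, the expected maximum sampling error over these values is at most

$$
C\Big(\rho_H\sqrt{\frac HN}+\frac\Omega H\cdot\frac HN\Big)\le\frac{C\Omega}{\sqrt{mN}} .
$$

Let $\xi$ be the sum of these maxima over the $O(L)$ values of $H$. Then $\mathbb E\xi\le CL^{18}h\sqrt{m/N}$. The remainder $r-\pi_{H^*}r$ has uniform norm at most $36h$, so its sampling error is at most $72h$. ∎

## C. Proof of Theorem 4.5

**Privacy.** Fix the seed indices and the batches. Replacing a record that is not a seed leaves the seeds, $a$ and $c$ unchanged. It moves $\mathcal Ta$ by at most $2/n$, because $|a(x)|\le1$ on all of $\mathcal X$. Hence $\tilde a$ is $\varepsilon$-GDP. Steps 4 and 5 are post-processing.

**Accuracy.** We have

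$$
\widehat{\mathcal T}f-\mathcal Tf=\frac2{\varepsilon n}\langle cf,g\rangle+\Big(\frac1N\sum_jr_f(y_j)-\mathcal Tr_f\Big).
$$

Condition on the event of Proposition 4.2, which has probability at least $0.96$. The supremum of the first term has mean $2w(c)/(\varepsilon n)\le4L^5mh/(\varepsilon n)$. Proposition 4.3 applies to the second term, since $N\ge s/4\ge m$.

Apply Markov's inequality to the first supremum and to $\xi$, each with failure probability $0.03$. This gives the bound $\alpha$ with probability at least $0.9$. Comparing $\mathcal S$ with an optimal $k$-point set then gives $d(\mathcal S,\mathcal T)\le\mathrm{OPT}_k(\mathcal T)+2\alpha$. ∎

## D. Proof of Theorem 4.6

We use the key lemma of the recent proof of the Komlós conjecture by Guo, Fang and Lu (2026), in the form given by Karingula and Lovett.

**Fact D.1** (Karingula and Lovett, 2026, Lemma 1.4). *Let $P$ be a finitely supported distribution on $\mathbb R^D$. Suppose that, for each $i$, it is within total variation $1/3$ of its translate by $6v_i$. Then there are signs $\sigma_i$ such that $\operatorname{mean}(P)+\sum_i\sigma_iv_i\in\operatorname{conv}(\operatorname{supp}P)$.*

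We obtain $P$ by averaging the algorithm's error over a box of datasets, as in the reduction to oblivious noise of Bhaskara et al. (2012).

Replace the output by a nearest dataset $\mathcal T'\in\mathcal U^n$. This does not increase the advantage, and $d(\mathcal T',\mathcal T)\le2\alpha$ with probability at least $0.9$. Work in the dual of $E$ with the norm $\|v\|_{\mathcal F}=\sup_{f\in\mathcal F}|v(f)|$, and write $\delta_x$ for evaluation at $x$.

Choose $x_1,\dots,x_{2m}$ attaining $h_m(\mathcal U)$, and put $v_i=\delta_{x_{2i-1}}-\delta_{x_{2i}}$. Every signing of the $v_i$ is a halving of this list. Hence

$$
\Big\|\sum_i\sigma_iv_i\Big\|_{\mathcal F}\ge2m\,h_m(\mathcal U)\qquad\text{for all signs }\sigma .
\tag{12}
$$

Let $t=\lfloor n/m\rfloor$ and $j=\lfloor t/10\rfloor\ge n/(20m)$. For $u\in\{0,\dots,t\}^m$, define a dataset $\mathcal T_u$ whose $i$-th block consists of $u_i$ copies of $x_{2i-1}$ followed by $t-u_i$ copies of $x_{2i}$. The remaining $n-mt$ records are fixed. Draw $u$ uniformly, run the algorithm on $\mathcal T_u$, and let

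$$
Y=\sum_{x\in\mathcal T'}\delta_x-\sum_{x\in\mathcal T_u}\delta_x .
$$

Adding $j$ to $u_i$ modulo $t+1$ preserves the law of $u$. It wraps around with probability $j/(t+1)\le1/10$. Otherwise it changes at most $j$ records and adds $jv_i$ to the second sum. It then changes the law of $\mathcal T'$ by at most $jm/n\le1/10$ in total variation. So the law of $Y$ shares mass at least $0.8$ with its translate by $jv_i$.

Let $P$ be the law of $Y$ conditioned on $\|Y\|_{\mathcal F}\le2n\alpha$, an event of probability $p\ge0.9$. Then $P$ shares mass at least

$$
\frac{0.8-2(1-p)}p\ge\frac23
$$

with its translate by $jv_i$.

Apply Fact D.1 to the vectors $jv_i/6$. The mean of $P$ and the convex hull of its support lie in the ball of radius $2n\alpha$. So some signs satisfy $\frac j6\|\sum_i\sigma_iv_i\|_{\mathcal F}\le4n\alpha$. With (12), this gives

$$
\alpha\ge\frac{jm}{12n}\,h_m(\mathcal U)\ge\frac{h_m(\mathcal U)}{240}. \qquad ∎
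$$

## E. Proof of Proposition 5.1

Here $d$ is the Euclidean distance between normalized histograms. Pair up $2m$ records and keep a random member of each pair. The expected squared error is at most $2m/(2m)^2$, so $h_m(\mathcal X)\le(2m)^{-1/2}$.

For the lower bound, split the indices into $K=2s+2$ groups, each of size at least $n/(2K)$. Give all records in a group one common value, drawn uniformly from $[D]$ and independently across groups. As in Appendix D, replace the output by a nearest dataset $\mathcal T'\in[D]^n$.

Condition on the seed indices. At least $K/2$ groups contain no seed. If the value of such a group were replaced by an independent one before running the algorithm, its original value would occur in $\mathcal T'$ with probability at most $n/D$. By group privacy, this replacement is $n\varepsilon$-GDP. So the probability that the value occurs in the actual output tends to $0$ as $D\to\infty$, uniformly over algorithms.

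With probability tending to $1$, therefore, the $K$ values are distinct and at least $K/2$ of them are missing from $\mathcal T'$. In that case

$$
d(\mathcal T',\mathcal T)\ge\frac{\sqrt{K/2}}{2K}=\frac1{4\sqrt{s+1}} .
$$

Since $d(\mathcal T',\mathcal T)\le2\alpha$ with probability at least $0.9$, we get $\alpha\ge1/(8\sqrt{s+1})$. ∎
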